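# Which Regularizers Make Nonconvex SGD Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal SGD on an $L$-smooth nonconvex loss is known to generalize at arbitrarily long horizons if the regularizer is more than $L$-strongly convex. That condition makes the whole objective convex. We treat every convex regularizer on a bounded parameter space, including nonsmooth regularizers and constraints. We show that the worst-case generalization error is determined by the *flatness entropy* of the regularizer, up to logarithmic factors and a constant factor in $L$. This quantity counts the separated points on which the regularizer is nearly affine.

Our upper bound has sub-Gaussian tails, holds for all step sizes up to $2/L$, and does not depend on the number of iterations. A matching lower bound holds for each individual regularizer. For Tikhonov regularization the error is $O(\sqrt{k/n})$, where $k$ counts the eigenvalues below any fixed multiple of $L$ larger than $L$. We also determine the rates for the elastic net and for $\ell_q$ penalties.

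## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be drawn independently from a distribution $\mathcal D$, and let $\ell(w;z)$ be a loss with parameter $w\in\mathbb R^d$. The population and empirical risks are
$$f(w)=\mathbb E_{z\sim\mathcal D}\,\ell(w;z),\qquad f_S(w)=\frac1n\sum_{i=1}^n\ell(w;z_i).$$
To limit overfitting, one chooses a convex regularizer $h$ and applies proximal SGD to
$$\min_w\ f_S(w)+h(w).\tag{R-ERM}$$
The generalization error of the output $w_T$ is $|f(w_T)-f_S(w_T)|$.

Zhou, Liang and Zhang (2018) asked how regularization affects this error when $\ell$ is $L$-smooth and nonconvex. They proved bounds that do not grow with $T$ when $h$ is $\lambda$-strongly convex with $\lambda>L$. In that case the proximal step contracts more than the gradient step expands, so the algorithm is stable.

A single weakly penalized direction breaks this argument, because two runs can then separate exponentially fast. Uniform convergence does not repair it. If one direction is unpenalized and all the others carry a ridge penalty of strength $2L$, the sublevel sets of $h$ still contain $d$-dimensional balls. This paper identifies the property of $h$ that decides whether proximal SGD generalizes.

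### Our Contributions

We introduce the flatness entropy of a convex function and bound the generalization error of proximal SGD by it (Theorem 1). The bound needs no convexity of $\ell+h$, no injected noise and no convergence of the iterates. It also holds from a starting point chosen with full knowledge of $S$, once the step sizes add up to order $(\log n)/L$.

We then prove a converse for every regularizer (Theorems 2 and 3). If the flatness entropy is large, some smooth loss makes proximal SGD overfit by the corresponding amount. This happens even from a fixed starting point and with a step size below $2/L$.

Finally, we evaluate the bounds for Tikhonov, elastic net and $\ell_q$ regularizers. For Tikhonov regularization our upper bound reaches the threshold $L$ of Zhou, Liang and Zhang, while allowing $k$ directions to violate it at a cost of $\sqrt{k/n}$ (Theorem 4).

### Related Works

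Stability explains regularized convex learning, even where uniform convergence fails (Bousquet and Elisseeff 2002; Shalev-Shwartz et al. 2010; Feldman 2016). Logarithm-free tail bounds for uniformly stable algorithms are now known (Nguyen-Cung and Nguyen 2026). For nonconvex objectives, general stability bounds grow exponentially with the accumulated step size (Hardt, Recht and Singer 2016; Kuzborskij and Lampert 2018; Richards and Rabbat 2021).

The closest earlier work is Park, Şimşekli and Erdogdu (2022). They cover the possible outputs of SGD using its last few samples, for objectives close to piecewise strongly convex ones. Other bounds use the dimension of an attractor of the dynamics (Camuto et al. 2021; Tuci et al. 2026). These typically contain a further term for the dependence between the attractor and the data (see Leroux, Marcus and Roger 2026). Our bound has no such term and assumes no curvature structure of the loss.

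Several ideas in our proofs are borrowed. Repeated covering of images of balls comes from the theory of exponential attractors (Eden et al. 1994), and Theorem 4 is an analogue of determining modes (Foias and Prodi 1967). Luo, Luo and Li (2022), among others, compare a run with one driven by a subsample. The chaining argument follows Dudley (1967). The counters in Theorem 3 adapt the finite-memory tests of Hellman and Cover (1970).

## 2 Preliminary and Flatness Entropy

We absorb the regularization weight and the constraint set into $h$.

**Assumption 1.** The function $h:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex. Its domain $\Omega$ has diameter at most $R$.

**Assumption 2.** For every $z$, the gradient $\nabla\ell(\cdot;z)$ is $L$-Lipschitz. On $\Omega$, we have $\|\nabla\ell(\cdot;z)\|\le2LR$ and $|\ell(\cdot;z)|\le LR^2$.

A $\sigma$-Lipschitz, $L$-smooth loss bounded by $M$ satisfies Assumption 2 once $R\ge\max\{\sigma/2L,\sqrt{M/L}\}$. Unconstrained $\lambda$-strongly convex regularizers are covered for every $\lambda>0$. Indeed, iterates started within distance $\sigma/\lambda$ of the minimizer of $h$ stay in that ball, so restricting $h$ to it changes nothing.

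Let $\mathrm{prox}_{\alpha h}(x)=\arg\min_u\{h(u)+\|u-x\|^2/2\alpha\}$. The algorithm starts at $w_0\in\Omega$ and iterates
$$w_{t+1}=\mathrm{prox}_{\alpha_th}\big(w_t-\alpha_t\nabla\ell(w_t;z_{\xi_t})\big),\qquad t=0,\dots,T-1.\tag{proximal-SGD}$$
The indices $\xi_t$ are independent and uniform on $\{1,\dots,n\}$. The step sizes $\alpha_t\in(0,2/L]$ are deterministic and otherwise arbitrary. We take $n\ge2$, and write $c,C$ for positive absolute constants whose values may change.

**Definition 1.** A finite set $U\subset\Omega$ is *$(\mu,\varepsilon)$-flat* if:

1. distinct points of $U$ are at distance between $\varepsilon$ and $4\varepsilon$;
2. some affine function $a$ with $\|\nabla a\|\le\mu R$ satisfies $a\le h$ everywhere and $h\le a+\mu\varepsilon^2$ on $U$.

The *flatness entropy* $H(\mu,\varepsilon)$ is the logarithm of the largest size of such a set.

On a flat set, $h$ shows curvature of order at most $\mu$ at scale $\varepsilon$. The slope condition discards regions where the loss is too weak to hold the iterate against $h$. The entropy is nondecreasing in $\mu$ and vanishes for $\varepsilon>R$.

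Both classical mechanisms make $H$ small. Any two points of a flat set satisfy
$$\tfrac12\big(h(u)+h(u')\big)-h\big(\tfrac{u+u'}2\big)\le\mu\varepsilon^2,\tag{1}$$
so $H(\mu,\cdot)=0$ when $h$ is more than $8\mu$-strongly convex. Also, for $\varepsilon\le R$, comparison with $a$ at a minimizer of $h$ gives
$$U\subset\{h\le\min h+2\mu R^2\}.\tag{2}$$
Hence $H$ never exceeds the packing entropy of this sublevel set.

We combine the scales in two ways:
$$\mathcal C_n(\mu)=\sup_{\varepsilon>0}\frac{\varepsilon^2}{R^2}\min\Big\{1,\sqrt{\tfrac{H(\mu,\varepsilon)}n}\Big\},\qquad
\overline{\mathcal C}_n(\mu)=\sum_{j\ge0}4^{-j}\min\Big\{1,\sqrt{\tfrac{H(\mu,2^{-j}R)}n}\Big\}.$$
Splitting the sum at $j=\lceil\log n\rceil$ shows that $\overline{\mathcal C}_n(\mu)\le C\,\mathcal C_n(\mu)\log n+C/n$.

## 3 Generalization Bound for Arbitrary Convex Regularizers

**Theorem 1 (Bound with High-Probability Guarantee).** Let Assumptions 1 and 2 hold. Suppose that either $w_0$ is fixed, or $w_0$ is any function of $S$ and $L\sum_{t<T}\alpha_t\ge6\log n$. Then, for every $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $S$ and $\xi$,
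$$|f(w_T)-f_S(w_T)|\le CLR^2\Big(\overline{\mathcal C}_n(CL)+\sqrt{\tfrac{\log(2/\delta)}n}\Big).$$

*Outline of the Proof.* The details are in Appendix A. Divide the run into windows whose step sizes sum to about $1/L$.

Consider many trajectories that enter a window within distance $4\varepsilon$ of each other and leave it $\varepsilon/2$ apart. An energy inequality shows that, at some common time, $h$ is nearly affine on half of them. The flatness entropy therefore bounds their number. Thus the uncertainty about the iterate can be halved in each window, at a cost in bits given by $H$.

Only the last $O(\log n)$ windows are needed. To sufficient accuracy, they can be simulated from $O(\sqrt{n\log(2/\delta)})$ samples. Given these samples, the output lies near a set of small entropy that is independent of the other samples. Chaining over this set completes the proof. ∎

The argument never shows that two runs on neighboring data sets stay close. The second case of the theorem shows that regularized SGD also erases overfitting that is present at initialization.

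## 4 Matching Lower Bounds

The first converse holds for every step size schedule.

**Theorem 2 (Data-Dependent Start).** For every $h$ satisfying Assumption 1 and every $n$, there are a distribution, a loss satisfying Assumption 2, and a starting point $w_0(S)$ such that, for all step sizes and all $T$,
$$\mathbb E|f(w_T)-f_S(w_T)|\ge cLR^2\big(\mathcal C_n(cL)+n^{-1/2}\big).$$

The second shows that the algorithm can find the overfitting points by itself.

**Theorem 3 (Fixed Start).** Let $h$ satisfy Assumption 1, and suppose $H(cL,\varepsilon)\ge C\log n$. There are a distribution, a loss satisfying Assumption 2, and a fixed $w_0$ such that, for $\alpha_t=3/(2L)$ and all sufficiently large $T$,
$$\mathbb E|f(w_T)-f_S(w_T)|\ge cL\varepsilon^2\min\Big\{1,\sqrt{H(cL,\varepsilon)/n}\Big\}.$$

*Outline of the Proof.* A flat set contains a nearly regular simplex with comparable entropy. We construct losses under which proximal SGD moves between the perturbed vertices exactly as a prescribed finite automaton does. The automaton visits many random labelings and spends almost all of its time at those that fit the sample unusually well. ∎

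Let $G_n(h)$ be the supremum of $\mathbb E|f(w_T)-f_S(w_T)|$ over distributions, losses satisfying Assumption 2, fixed starting points, step sizes and horizons.

**Corollary 1 (Characterization).** For every $h$ satisfying Assumption 1,
$$c\Big(\frac{\mathcal C_n(cL)}{\sqrt{\log n}}+\frac1{\sqrt n}\Big)\ \le\ \frac{G_n(h)}{LR^2}\ \le\ C\Big(\mathcal C_n(CL)\log n+\frac1{\sqrt n}\Big).$$
Suppose that $L,R$ are fixed, while $h$ and $d$ may vary with $n$. For $G_n(h)\to0$, it is sufficient that $H(CL,\varepsilon)=o(n)$ for every $\varepsilon>0$. It is necessary that $H(cL,\varepsilon)=o(n)$ for every $\varepsilon>0$.

## 5 Tikhonov and Sparse Regularizers

If $h$ is strongly convex outside a fixed subspace, the constant in front of $L$ can be taken arbitrarily close to one.

**Theorem 4.** Let Assumptions 1 and 2 hold, let $w_0$ be fixed, and let $\kappa\in(0,1]$. Suppose that
$$w\mapsto h(w)-\tfrac{(1+\kappa)L}2\|(I-P)w\|^2$$
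is convex for some orthogonal projection $P$ of rank $k$. Then, for every $T$, with probability at least $1-\delta$,
$$|f(w_T)-f_S(w_T)|\le C_\kappa LR^2\sqrt{\frac{k+\log(2/\delta)}n},$$
where $C_\kappa$ depends only on $\kappa$.

The case $k=0$ is the regime of Zhou, Liang and Zhang, here for all schedules with $\alpha_t\le2/L$.

In the remaining examples, $\Omega$ is the centered ball of diameter $R$. For $h(w)=\frac12\langle w,Qw\rangle$ on $\Omega$, with $Q\succeq0$, let $k(\mu)$ count the eigenvalues of $Q$ that are at most $\mu$. Theorem 4 applies with $k=k((1+\kappa)L)$.

Conversely, a maximal $R/4$-separated subset of $\Omega$ in the low eigenspace, with $a=0$, shows that $H(2\mu,R/4)\ge k(\mu)\log2$. Theorem 2 then gives the lower bound $cLR^2\min\{1,\sqrt{k(cL)/n}\}$. So the rate depends on the number of weakly penalized directions, however slowly the rest of the spectrum grows.

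**Corollary 2.** Fix $q\in[1,2)$, let $h(w)=\lambda\|w\|_q^q+\frac{\lambda_2}2\|w\|^2$ on $\Omega$, and put $s=(LR^{2-q}/\lambda)^{2/(2-q)}$. If $0\le\lambda_2\le c_qL$ and $C_q\le s\le d$, then both $\mathcal C_n(cL)$ and $\overline{\mathcal C}_n(CL)$ have order
$$\min\Big\{1,\sqrt{s\log(ed/s)/n}\Big\},$$
with constants depending only on $q$.

In particular, the ridge part of the elastic net does not improve the worst-case rate until its weight is comparable to $L$.

## 6 Conclusion

Flatness entropy characterizes the convex regularizers under which proximal SGD generalizes on all smooth nonconvex losses. Three gaps remain. The general characterization loses logarithmic factors. It locates the curvature threshold only between $cL$ and $CL$. Our lower bound from a fixed start uses the step size $3/(2L)$, and for very small steps we prove sharpness only when the start may depend on the data.

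## Appendix A: Proof of Main Results

By rescaling and shifting, we assume $L=R=1$ and $\min h=0$. Put $\varepsilon_j=2^{-j}$. As usual, we suppress questions of measurability.

Besides the Azuma and McDiarmid inequalities, we use the following bound of Pinelis (1994). The mean of $N$ independent centered vectors of norm at most $b$ in a Hilbert space has norm at most $b\sqrt{2x/N}$, with probability at least $1-2e^{-x}$.

A *window map of length $\tau$* is a composition of steps
$$u_{t+1}=\mathrm{prox}_{\alpha_th}(u_t-\alpha_tg_t(u_t)),$$
where $\alpha_t\le2$, $\sum_t\alpha_t=\tau$, and each $g_t:\Omega\to\mathbb R^d$ is $1$-Lipschitz with norm at most $2$. Each step is $(1+\alpha_t)$-Lipschitz, and
$$p_{t+1}:=\frac{u_t-u_{t+1}}{\alpha_t}-g_t(u_t)\in\partial h(u_{t+1}).\tag{3}$$

We say that $h$ has the *covering property* $(A,(b_j)_{j\ge1})$ if the following holds. For every window map $F$ of length in $[A,A+2]$ and every $E\subset\Omega$ of diameter at most $4\varepsilon_j$, the image $F(E)$ is covered by at most $e^{b_j}$ sets of diameter at most $\varepsilon_j$. To verify this, it suffices to bound the size of every $\varepsilon_j/2$-separated subset of $F(E)$ by $e^{b_j}$.

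### Proof of Theorem 1

The theorem follows from two lemmas.

**Lemma 1.** Every $h$ satisfying Assumption 1 has the covering property with $A=4$ and
$$b_j=\log2+\sum_{i=j-9}^{j+11}H(C,\varepsilon_i).$$

*Proof.* Write $\varepsilon=\varepsilon_j$. Take $N$ trajectories that start in $E$ and have $\varepsilon/2$-separated endpoints. At all times, their mutual distances lie in $[e^{-6}\varepsilon/2,\,4e^6\varepsilon]$. Fix one trajectory $(u_t)$, with subgradients $(p_t)$ as in (3).

We first bound these subgradients. Let $u^*$ minimize $h$. Convexity and (3) give
$$2\alpha_th(u_{t+1})\le2\alpha_t\langle p_{t+1},u_{t+1}-u^*\rangle\le\|u_t-u^*\|^2-\|u_{t+1}-u^*\|^2+4\alpha_t.$$
Sum this over the shortest initial segment of length at least $1$, which has length less than $3$. Some iterate produced in that segment has $h\le5/2$. Let $W$ consist of all steps after that iterate, so that $\sum_W\alpha_t\ge1$. Convexity and (3) also give
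$$h(u_t)-h(u_{t+1})\ge\alpha_t\langle p_{t+1},p_{t+1}+g_t(u_t)\rangle\ge\tfrac{\alpha_t}2(\|p_{t+1}\|^2-4).$$
Therefore
$$\sum_{t\in W}\alpha_t\|p_{t+1}\|^2\le29.\tag{4}$$

Define the affine minorant $a_t(x)=h(u_{t+1})+\langle p_{t+1},x-u_{t+1}\rangle$. Let $(u_t',p_t')$ be any of the $N$ trajectories, and put $\Delta_t=u_t'-u_t$. Then
$$0\le\alpha_t(h-a_t)(u'_{t+1})\le\alpha_t\langle p'_{t+1}-p_{t+1},\Delta_{t+1}\rangle\le\frac{\|\Delta_t\|^2-\|\Delta_{t+1}\|^2}2+\alpha_t\|\Delta_t\|\|\Delta_{t+1}\|.$$
Summing over $W$ gives
$$\sum_{t\in W}\alpha_t(h-a_t)(u'_{t+1})\le C\varepsilon^2.\tag{5}$$

Choose $t\in W$ with probability proportional to $\alpha_t$. By (4), (5) and Markov's inequality, for each trajectory the two inequalities
$$\|p_{t+1}\|\le11,\qquad(h-a_t)(u'_{t+1})\le C\varepsilon^2$$
hold together with probability at least $1/2$. Hence for some $t$ they hold for at least $N/2$ trajectories. Let $V$ be the set of their positions at time $t+1$.

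Let $r\ge2^{-11}\varepsilon$, and consider a subset of $V$ of diameter at most $4r$. Any maximal $r$-separated subset of it is $(C,r)$-flat, with witness $a_t$. So it splits into at most $e^{H(C,r)}$ parts of diameter at most $2r$.

Apply this successively with $r=2^9\varepsilon,2^8\varepsilon,\dots,2^{-11}\varepsilon$. We can start because $e^6<2^9$. The final parts are singletons because $2^{-10}<e^{-6}/2$. Thus $N/2\le\exp\sum_{i=j-9}^{j+11}H(C,\varepsilon_i)$. ∎

**Lemma 2.** Suppose $h$ has the covering property $(A,(b_j))$ with $A\ge1$. Let $w_0$ be fixed, or let it depend on $S$ and assume $\sum_t\alpha_t\ge(A+2)\log n$. With probability at least $1-\delta$,
$$|f(w_T)-f_S(w_T)|\le C_A\Big(\sum_{j\ge1}4^{-j}\min\{1,\sqrt{b_j/n}\}+\sqrt{\log(2/\delta)/n}\Big).$$

*Proof.* In this proof constants may depend on $A$. Put $\Lambda=\log(20/\delta)$, and let $m$ be the largest integer with $4^m\le\sqrt{n/\Lambda}$. The error is always at most $2$, so we may assume that $n/\Lambda$ exceeds a large constant.

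Going backwards from $T$, split the steps into windows $W_1,W_2,\dots$, closing each as soon as its length reaches $A$. Complete windows have length in $[A,A+2]$. The earliest window is incomplete and may be empty. We use at most the windows $W_1,\dots,W_m$. If $w_0$ depends on $S$, all of these are complete.

*Step 1: simulation from few samples.* Set
$$\eta_i=\varepsilon_{m-i+1}/2,\qquad\theta_i=c\,\eta_i^2/(\Lambda+i).$$
Call a step $t\in W_i$ *large* if $\alpha_t>\theta_i$, and *small* otherwise. There are at most $\sum_{i\le m}(A+2)/\theta_i\le C4^m\Lambda$ large steps.

Draw a list $J$ of $\lceil C4^m\Lambda\rceil$ independent uniform indices, independently of $(S,\xi)$. Let $f_J$ be the corresponding average loss. Define the window map $F_i$ on $W_i$ by taking $g_t=\nabla\ell(\cdot;z_{\xi_t})$ at large steps and $g_t=\nabla f_J$ at small steps. We claim that, with probability at least $1-2e^{-\Lambda-i}$,
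$$\|w_{\text{end of }W_i}-F_i(w_{\text{start of }W_i})\|\le\eta_i.\tag{6}$$

Let $v_t$ follow the steps of $F_i$ from the true iterate at the start of $W_i$. Put
$$\Delta_t=w_t-v_t,\qquad y_t=\Delta_t-\alpha_t\big(g_t(w_t)-g_t(v_t)\big),$$
so that $\|y_t\|\le(1+\alpha_t)\|\Delta_t\|$. At a large step, $\|\Delta_{t+1}\|\le\|y_t\|$. At a small step, $\|\Delta_{t+1}\|\le\|y_t-\alpha_t(M_t+D_t)\|$, where
$$M_t=\nabla\ell(w_t;z_{\xi_t})-\nabla f_S(w_t),\qquad D_t=\nabla f_S(w_t)-\nabla f_J(w_t).$$
Let $\gamma_t=\prod_{s\in W_i,\,s\le t}(1+\alpha_s)^{-2}\ge e^{-2(A+2)}$. Expanding the square and telescoping gives
$$\gamma_t\|\Delta_{t+1}\|^2\le\sum_{\substack{s\in W_i,\ s\le t\\ s\text{ small}}}\Big(-2\gamma_s\alpha_s\langle y_s,M_s\rangle+2\alpha_s\|\Delta_s\|\|D_s\|+16\alpha_s\theta_i\Big).\tag{7}$$

Multiply the first summand by $\mathbf 1\{\|\Delta_s\|\le\eta_i\}$. Given $(S,J)$, this yields martingale differences bounded by $C\alpha_s\eta_i$. By the maximal Azuma inequality, all their partial sums are at most $C\eta_i\sqrt{\theta_i(\Lambda+i)}$, except with probability $e^{-\Lambda-i}$.

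Given $(S,\xi)$, the sum $\sum_s\alpha_s\|D_s\|$ has mean at most $C/\sqrt{|J|}$. Changing one entry of $J$ changes it by at most $C/|J|$. By McDiarmid's inequality it is at most $C\sqrt{(\Lambda+i)/|J|}$, except with probability $e^{-\Lambda-i}$.

Choose the constant in $\theta_i$ small and the constant in $|J|$ large. On both good events, (7) shows that $\|\Delta_{t+1}\|\le\eta_i$ whenever this bound holds at all earlier times. Induction proves (6).

Let $K$ contain the indices in $J$ and those drawn at large steps. Then $|K|\le C\sqrt{n\Lambda}\le n/2$. The maps $F_i$ are determined by $\mathcal G=(\xi,J,(z_i)_{i\in K})$. Given $\mathcal G$, the samples outside $K$ are independent with law $\mathcal D$.

*Step 2: nets for the output.* Fix $1\le j\le m$. Begin with the single set $\Omega$ at the start of $W_j$. Process $W_j,W_{j-1},\dots,W_1$ at the scales $\varepsilon_1,\varepsilon_2,\dots,\varepsilon_j$ respectively.

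At scale $\varepsilon_l$, each current set has diameter at most $4\varepsilon_l$. Cover its image under the window map by at most $e^{b_l}$ sets of diameter at most $\varepsilon_l$. Replace each of these by its closed $\varepsilon_l/2$-neighborhood in $\Omega$, which has diameter at most $2\varepsilon_l=4\varepsilon_{l+1}$.

Window $W_i$ is processed at scale $\varepsilon_{j-i+1}\ge2\eta_i$. So under (6), the true iterate always lies in one of the current sets.

If there are only $i<j$ complete windows, then $w_0$ is fixed. In that case begin at $W_i$, at scale $\varepsilon_{j-i+1}$, with the points of $\Omega$ within $\eta_{i+1}$ of $F_{i+1}(w_0)$.

Pick one point from each nonempty final set. This gives $V_j\subset\Omega$, determined by $\mathcal G$, such that under (6)
$$\mathrm{dist}(w_T,V_j)\le2\varepsilon_j,\qquad\log|V_j|\le B_j:=b_1+\dots+b_j.$$
Let $V_0=\{v_0\}$ for a fixed $v_0\in\Omega$, and let $B_0=0$.

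*Step 3: chaining.* Let $Z$ be $f$ minus the average loss over the samples outside $K$. Put $\rho_j=\min\{1,\sqrt{(B_j+\Lambda+j)/n}\}$.

Apply Pinelis's inequality given $\mathcal G$, together with a union bound. Except with probability $10e^{-\Lambda}$, we have $|Z(v_0)|+\|\nabla Z(v_0)\|\le C\rho_0$, and
$$\|\nabla Z(v)-\nabla Z(v')\|\le C\varepsilon_j\rho_j,\qquad|Z(v)-Z(v')-\langle\nabla Z(v'),v-v'\rangle|\le C\varepsilon_j^2\rho_j$$
for all $1\le j\le m$ and all $v\in V_j$, $v'\in V_{j-1}$ with $\|v-v'\|\le6\varepsilon_j$. Here smoothness bounds the corresponding quantities for one sample by $6\varepsilon_j$ and $18\varepsilon_j^2$.

Choose $v_j\in V_j$ within $2\varepsilon_j$ of $w_T$. Then $\|\nabla Z(v_j)\|\le C\sum_{i\le j}\varepsilon_i\rho_i$. Summing along $v_0,\dots,v_m,w_T$ gives
$$|Z(w_T)|\le C\sum_{j=0}^m\varepsilon_j\sum_{i\le j}\varepsilon_i\rho_i+C\varepsilon_m^2\le C\sum_{j=0}^m4^{-j}\rho_j+C\sqrt{\Lambda/n}.$$
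Finally,
$$\rho_j\le\sum_{i=1}^j\min\{1,\sqrt{b_i/n}\}+\sqrt{(\Lambda+j)/n},$$
and $Z$ differs from $f-f_S$ on $\Omega$ by at most $2|K|/n\le C\sqrt{\Lambda/n}$. Summing the geometric series proves the lemma. ∎

Theorem 1 follows by inserting the numbers $b_j$ of Lemma 1 into Lemma 2. We use the subadditivity of $x\mapsto\min\{1,\sqrt{x/n}\}$ and the fact that $H(C,\varepsilon_i)=0$ for $i<0$. ∎

### Proof of Theorem 2

Both lower bounds use the following lemma, proved in Appendix B.

**Lemma 3.** There is an absolute $\mu_0>0$ with the following property. If $H(\mu_0,\varepsilon)>0$, there are a set $X\subset\Omega$ with $\log|X|\ge cH(\mu_0,\varepsilon)$, a number $r\ge\varepsilon/2$, and a function $\psi:X\to\mathbb R$ as follows. For every $\pi:X\to X$ with $\pi\circ\pi=\pi$ and every $s:X\to[-1,1]$, some function $\ell_{\pi,s}$ satisfies Assumption 2 and, for all $x\in X$,
$$\mathrm{prox}_{\frac32h}\big(x-\tfrac32\nabla\ell_{\pi,s}(x)\big)=\pi(x),$$
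$$\ell_{\pi,s}(x)=\psi(x)+\tfrac{r^2}2\mathbf 1\{\pi(x)\ne x\}+\tfrac{r^2}{100}s(x).$$
If $\pi(x)=x$, then the proximal gradient step fixes $x$ for every step size.

We also use the standard binomial estimate $\mathbb P(\bar s\le-x)\ge ce^{-Cnx^2}$ for $0\le x\le1/2$, where $\bar s$ is the mean of $n$ independent uniform signs. For $k\ge2$ independent such means, it implies
$$\mathbb P\Big(\min_{j\le k}\bar s_j\le-c_1\min\{1,\sqrt{(\log k)/n}\}\Big)\ge1-e^{-c\sqrt k}.\tag{8}$$

Choose $\varepsilon$ that attains at least half of the supremum defining $\mathcal C_n(\mu_0)$, assuming this is positive. Let a sample be a uniform $s\in\{\pm1\}^X$, with loss $\ell_{\mathrm{id},s}$. Every $x\in X$ is fixed by every step, and $f(x)-f_S(x)=-r^2\bar s(x)/100$. Start at a minimizer of $\bar s$. By (8), the expected error is at least $c\,\mathcal C_n(\mu_0)$.

The loss $\ell(w;z)=z$, with $z$ a uniform sign, has expected error at least $c/\sqrt n$. The better of these two instances proves the theorem. ∎

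### Proof of Theorem 3

The loss $\ell(w;z)=z$ handles bounded $n$, so assume $n$ is large. Take $X$ from Lemma 3. The hypothesis gives $|X|\ge n^4$.

Let $k$ be the largest even integer at most $\min\{\sqrt{|X|},e^{c_2^2n}\}$, where $c_2$ is a small absolute constant. Put $\gamma=\sqrt{(\log k)/n}$. Then
$$k\ge n,\qquad(2n+1)k\le|X|,\qquad c\min\{1,\sqrt{H(\mu_0,\varepsilon)/n}\}\le\gamma\le c_2.$$
Label $(2n+1)k$ points of $X$ by pairs $(j,i)\in\mathbb Z_k\times\{0,\dots,2n\}$, and start at $(0,0)$.

A sample is a uniform pair $z=(s,b)\in\{\pm1\}^k\times\{0,1\}$. Its map $\pi_z$ moves exactly the labeled states with $i+j\equiv b\pmod2$, as follows:

- If $i<2n$ and $s_j=-1$, it moves *up* to $(j,i+1)$.
- Otherwise it moves *down*, to $(j,i-1)$ if $i>0$ and to $(j+1,0)$ if $i=0$.

Every move changes the parity of $i+j$, so $\pi_z\circ\pi_z=\pi_z$. Use the loss of Lemma 3 for $\pi_z$, with sign $s_j$ at $(j,i)$ and value $0$ at unlabeled points.

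By Hoeffding's inequality and (8), with probability at least $3/4$ the sample has three properties:

1. For every $j$, each of the four values of $(s_j,b)$ has frequency within $2\gamma$ of $1/4$.
2. Each value of $b$ has frequency within $3/\sqrt n$ of $1/2$.
3. Some $j$ has $\bar s_j\le-c_1\gamma$.

Fix such a sample. The iterates form an irreducible aperiodic Markov chain on the labeled states. Let $u_{j,i}$ and $d_{j,i}$ be its probabilities of moving up and down. The measure
$$m(j,i)=\frac1{d_{j,i}}\prod_{l<i}\frac{u_{j,l}}{d_{j,l}}$$
is invariant. Indeed, it balances the flows between $(j,i)$ and $(j,i+1)$, and it sends unit flow from each $(j,0)$ to $(j+1,0)$.

By property 1, $m(j,i)$ is within constant factors of $e^{\beta_j\lfloor i/2\rfloor}$, where Taylor expansion gives
$$\beta_j=\log\frac{u_{j,0}u_{j,1}}{d_{j,0}d_{j,1}}=-4\bar s_j+O(\gamma^2).$$
Call $j$ *poor* if $\bar s_j>-c_1\gamma/4$. For small $c_2$, every poor $j$ has $\beta_j\le2c_1\gamma$. Property 3 provides a $j$ with $\beta_j\ge3c_1\gamma$. The stationary probability of the poor indices is therefore at most
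$$Ck(2n+1)e^{-c_1\gamma n}\le C\exp(2\gamma^2n-c_1\gamma n)\le1/4.$$

There are finitely many possible samples. Hence, for all sufficiently large $T$ and all samples as above, the index at time $T$ is not poor with probability at least $1/2$. On that event, property 2 gives
$$f(w_T)-f_S(w_T)\ge\frac{c_1r^2\gamma}{400}-\frac{3r^2}{2\sqrt n}\ge c\,\varepsilon^2\gamma,$$
because $\gamma\ge\sqrt{(\log n)/n}$ and $n$ is large. ∎

### Proof of Corollary 1

Integrating the tail in Theorem 1 gives $G_n(h)\le C(\overline{\mathcal C}_n(C)+n^{-1/2})$. This proves the upper bound, and sufficiency follows by dominated convergence.

The loss $\ell(w;z)=z$ gives $G_n(h)\ge c/\sqrt n$. Scales with $H(c,\varepsilon)<C\log n$ contribute at most $C\sqrt{(\log n)/n}$ to $\mathcal C_n(c)$, and Theorem 3 applies to all other scales. This proves the lower bound and necessity. ∎

### Proof of Theorem 4

By Lemma 2, it suffices to prove the covering property with $A=20/\kappa$ and $b_j=C_\kappa(k+1)$.

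Put $\lambda=1+\kappa$ and $\varepsilon=\varepsilon_j$. The hypothesis gives $\langle p'-p,u'-u\rangle\ge\lambda\|(I-P)(u'-u)\|^2$ for subgradients $p,p'$ at $u,u'$. By (3), the difference $\Delta_t$ of two trajectories therefore satisfies
$$(1+\alpha_t\lambda)\|\Delta_{t+1}\|^2-\alpha_t\lambda\|P\Delta_{t+1}\|^2\le(1+\alpha_t)\|\Delta_t\|\|\Delta_{t+1}\|.\tag{9}$$

Take $N$ trajectories that start in a set of diameter at most $4\varepsilon$ and have $\varepsilon/2$-separated endpoints. Given a partition of them, choose one trajectory uniformly, and then choose a second uniformly from the same cell. For this pair, put
$$V_t=\mathbb E\|\Delta_t\|^2,\qquad V_t^P=\mathbb E\|P\Delta_t\|^2.$$
Each of $V_t$, $V_t^P$ and $V_t-V_t^P$ is twice an average conditional variance. None of them increases when the partition is refined.

Start with the trivial partition, and let $\omega=e^{-2(A+2)}\varepsilon^2/8$. We go through the window and stop as soon as $V_t\le\omega$. If we have not stopped and $V^P_{t+1}>\frac\kappa4V_{t+1}$, we refine the partition as follows.

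The projections $Pu_{t+1}$ lie in a $k$-dimensional set of diameter at most $4e^{A+2}\varepsilon$. Divide this set into at most $e^{C_\kappa k}$ pieces of squared diameter at most $\kappa\omega/8$, and split every cell accordingly. The refinement multiplies $V_{t+1}$ by at most $1-\kappa/8$, and leaves $V^P_{t+1}\le\kappa\omega/8$.

Unless we stop, we now have $V^P_{t+1}\le\frac\kappa4V_{t+1}$. Average (9) under the current partition. The Cauchy–Schwarz inequality and $\lambda(1-\kappa/4)\ge1+\kappa/2$ give
$$V_{t+1}\le\Big(\frac{1+\alpha_t}{1+\alpha_t(1+\kappa/2)}\Big)^2V_t\le e^{-\kappa\alpha_t/4}V_t.$$
If we never stop, the final value of $V$ is at most $16e^{-5}\varepsilon^2\le\varepsilon^2/8$. If we stop, it is at most $e^{2(A+2)}\omega=\varepsilon^2/8$.

The steps multiply $V$ by at most $e^{2(A+2)}$ in total, and $V>\omega$ before each refinement. So there are at most $C_\kappa$ refinements, and the final partition has $N'\le e^{C_\kappa k}$ cells.

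The two sampled trajectories coincide with probability $N'/N$. Separation of the endpoints gives $\frac{\varepsilon^2}4(1-N'/N)\le\frac{\varepsilon^2}8$, so $N\le2N'$. ∎

### Proof of Corollary 2

Constants may depend on $q$. Let $U$ be $(\mu,\varepsilon)$-flat, with $\mu=C$ and $\varepsilon\le1$.

Suppose that each point of some translate of $U$ lies within $\varepsilon/4$ of a $k$-sparse vector, where $k\ge s$. These sparse vectors are $\varepsilon/2$-separated and form a set of diameter at most $5\varepsilon$. Counting supports and comparing volumes gives
$$\log|U|\le Ck\log(ed/s).\tag{10}$$

If $q>1$, choose $\tau$ with $\lambda q(q-1)\tau^{q-2}=128\mu$. Then $\tau^{-2}\le Cs$, and $\lambda|x|^q$ is $128\mu$-strongly convex on $[-\tau,\tau]$. Fix $u'\in U$. For any $u\in U$, inequality (1) shows that $u-u'$ has norm at most $\varepsilon/4$ on the coordinates where $|u_i|,|u'_i|\le\tau$. There are at most $\tau^{-2}$ other coordinates. Thus (10) holds with $k\le Cs$.

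If $q=1$, then (2) gives $\|u\|_1\le C\sqrt s$ on $U$. Keeping the $k$ largest coordinates of $u$ leaves an error of at most $\|u\|_1/\sqrt k$. Thus (10) holds with $k\le Cs/\varepsilon^2$.

In both cases, summing over scales gives the upper bound on $\overline{\mathcal C}_n(C)$.

For the lower bound, put $s'=\lfloor cs\rfloor\ge1$. The standard packing bound for sparse vectors gives $e^{cs'\log(ed/s')}$ vectors that are $s'$-sparse, have norm at most $1/2$, and are $1/4$-separated. On these vectors, $h\le\lambda(s')^{1-q/2}+\lambda_2/8\le\mu_0/16$ if the constants are small enough. They form a $(\mu_0,1/4)$-flat set with witness $a=0$. Since $1/4$ is a dyadic scale, this gives the lower bound for both complexities. The entropy estimates above also bound $\mathcal C_n(c)$ from above. ∎

## Appendix B: Proof of Technical Lemmas for the Lower Bounds

**Lemma 4.** Fix $\beta\in(0,1/4)$. Let $U$ have at least two points, with all distances in $[\varepsilon,4\varepsilon]$. There are $U'\subset U$ and $r\ge\varepsilon/2$ such that $\log|U'|\ge c_\beta\log|U|$ and
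$$\big|\|u-v\|^2-2r^2\big|\le4\beta r^2\quad\text{for distinct }u,v\in U'.$$

*Proof.* Fix an integer $k\ge2$, and put $\chi=\sqrt{1-\beta^2}$. Suppose the current subset of $U$ lies in a ball $B(o,r)$. For $u$ in this ball, each of the two caps
$$\{v\in B(o,r):\pm\langle v-o,u-o\rangle\ge\beta r^2\}$$
lies in the ball of radius $\chi r$ around $o\pm\beta(u-o)$.

Greedily select points that lie outside $B(o,\chi r)$ and outside the caps of the points already selected. If we find $k$ points, they satisfy the required distance estimate. Otherwise the current set is covered by fewer than $2k$ balls of radius $\chi r$. We then pass to the most populated ball and repeat.

Start with $r=4\varepsilon$. After a number $m$ of unsuccessful rounds that depends only on $\beta$, the radius is below $\varepsilon/2$, so at most one point remains. Hence the procedure succeeds, with $r\ge\varepsilon/2$, whenever $|U|>(2k)^m$. This proves the lemma for large $|U|$. For bounded $|U|$, any two points suffice. ∎

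*Proof of Lemma 3.* We use the following interpolation theorem (Wells 1973; Taylor, Hendrickx and Glineur 2017). Let $(x_u,\varphi_u,g_u)$ be finitely many triples. There is a function $\varphi$ on $\mathbb R^d$ with $1$-Lipschitz gradient, $\varphi(x_u)=\varphi_u$ and $\nabla\varphi(x_u)=g_u$ if and only if, for all $u,v$,
$$\big|\varphi_u-\varphi_v-\tfrac12\langle g_u+g_v,x_u-x_v\rangle\big|\le\tfrac14\|x_u-x_v\|^2-\tfrac14\|g_u-g_v\|^2.\tag{11}$$

Take a largest $(\mu_0,\varepsilon)$-flat set, with witness $a$ and slope $p=\nabla a$. Apply Lemma 4 with a small absolute $\beta$ to obtain $U'$ and $r$. Since $\Omega$ has diameter at most $1$, we have $r\le1$. For $u\in U'$ define
$$x_u=\mathrm{prox}_h(u+p),\qquad q_u=u+p-x_u\in\partial h(x_u).$$
The point $x_u$ minimizes $(h-a)(x)+\frac12\|x-u\|^2$. Comparison with $x=u$ gives
$$\|x_u-u\|\le\sqrt{2\mu_0}\,\varepsilon.\tag{12}$$
For small $\mu_0$ the points $x_u$ are distinct. Let $X$ be the set of these points, and identify it with $U'$.

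Given $\pi$ and $s$, prescribe
$$g_u=\tfrac23(x_u-x_{\pi(u)})+x_{\pi(u)}-\pi(u),\qquad\varphi_u=\tfrac{r^2}2\mathbf 1\{\pi(u)\ne u\}+\tfrac{r^2}{100}s(u).$$

We first check (11) in the ideal case where $s=0$ and $x_u=u=re_u$ for orthonormal vectors $e_u$. Every image under $\pi$ is fixed by $\pi$, so there are three cases:

| Pair $u\ne v$ | Left side | Right side |
|---|---|---|
| both fixed | $0$ | $r^2/2$ |
| exactly one fixed | $r^2/6$ | $5r^2/18$ |
| neither fixed | $0$ | at least $r^2/18$ |

In the middle case, with $v$ fixed, the term $\frac12\langle g_u,x_u-x_v\rangle$ equals $2r^2/3$ if $v=\pi(u)$, and $r^2/3$ otherwise. So the slack is always at least $r^2/18$.

Inner products of differences are linear combinations of squared distances. By Lemma 4 and (12), passing to the actual points changes the two sides by $O(\beta+\sqrt{\mu_0})r^2$. The terms in $s$ add at most $r^2/50$. Hence (11) holds when $\beta$ and $\mu_0$ are small enough.

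Let $\varphi$ be an interpolant, and set $\ell_{\pi,s}(w)=\varphi(w)-\langle p,w-w^*\rangle$, where $w^*$ is a fixed point of $\Omega$. The stated values hold with $\psi(x)=-\langle p,x-w^*\rangle$. Moreover,
$$x_u-\tfrac32\nabla\ell_{\pi,s}(x_u)=x_{\pi(u)}+\tfrac32q_{\pi(u)},$$
and $\mathrm{prox}_{\frac32h}$ maps this point to $x_{\pi(u)}$. If $\pi(u)=u$, then $-\nabla\ell_{\pi,s}(x_u)=q_u\in\partial h(x_u)$, so $x_u$ is fixed for every step size.

Finally, take any $v$ with $\pi(v)=v$. Then $|\varphi_v|\le1/100$ and $\|g_v\|\le\sqrt{2\mu_0}$. Since $\|p\|\le\mu_0$, on $\Omega$ we have
$$\|\nabla\ell_{\pi,s}\|\le1+\sqrt{2\mu_0}+\mu_0\le2,\qquad|\ell_{\pi,s}|\le\tfrac1{100}+\sqrt{2\mu_0}+\tfrac12+\mu_0\le1.$$
Thus Assumption 2 holds. ∎
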